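\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Optimal Hyper-Systolic Computing\\
with a Fixed Number of Two-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyper-systolic method computes all pair interactions on $n$ processors by $k$ shifts of one array and $k$ reverse shifts. Two strides are known to give $k\sim\sqrt{2n}$, and unrestricted strides $k\sim\sqrt n$. We determine the law between these extremes. If all shifts run along $r\ge2$ fixed two-way links, then $k\ge\sqrt{rn/(r-1)}-2$. For every $r$, this bound is attained up to a factor $1+o(1)$ on rings of arbitrary size $n\to\infty$ with $r$ explicit shift widths. It is also attained, with next-neighbour shifts only, on tori of fixed dimension $r\ge3$ whose shortest side grows faster than $n^{1/(2r-2)}$; this exponent is sharp. If opposite strides are counted separately, our ring construction needs one additional stride. The upper bounds for $r\ge3$ are asymptotic, and no rate of convergence is claimed.
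\end{abstract}

\section{Introduction}

Direct $n$-body codes, correlation analyses and many other applications evaluate a function on every pair out of $n$ data elements. When the elements reside on $n$ different processors, much of the time goes into bringing the pairs together. The hyper-systolic method of Lippert, Seyfried, Bode and Schilling \cite{LSBS} does this with $2kn$ data transfers, where $k$ is the length of a suitable sequence of strides, called a base. For implementations and variants see \cite{APE,DHM,KS}.

Two demands are made on a base in \cite{LSBS}. It should be short, and it should contain few different strides, because a processor has only a few fast connections. The lower bound given there, $k\ge\sqrt{n-3/4}-1/2$, takes no account of the second demand. The known constructions are of two kinds:
\begin{itemize}
\item
Bases with few strides. The regular base of \cite{LSBS} has two strides and $k\sim\sqrt{2n}$. The covers of Colbourn and Ling \cite{CL}, built from Wichmann's rulers \cite{WICHMANN}, have five strides and $k\sim\sqrt{3n/2}$.
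\item
Bases with unrestricted strides. Singer's difference sets \cite{SINGER} meet the lower bound for special $n$. Banakh and Gavrylkiv \cite{BG} obtained $k<1.153\sqrt n$ for all large $n$. Recently Li, Li and Luo \cite{LLL} reached $k=(1+O(e^{-c\sqrt{\log n}}))\sqrt n$, which proves a conjecture of Kilian, Kipnis and Leiserson \cite{KKL}. They also found the leading term for all finite abelian groups.
\end{itemize}
Results of the second kind charge one step for a shift by any distance. On a machine with fixed wiring, however, a general shift has to be composed of many hardware steps. These results therefore leave open what the computation costs on such a machine.

In this work we charge every hardware step. We show that with $r$ two-way links, that is, with up to $2r$ neighbours per processor, the relevant constant is
\begin{equation}
\gamma_r=\sqrt{\frac{r}{r-1}}.
\end{equation}
Every base has $k\ge\gamma_r\sqrt n-2$ (Theorem~\ref{LOWER}). Our main result, Theorem~\ref{MAIN}, gives bases with $k=(\gamma_r+o(1))\sqrt n$ on every periodic lattice network of fixed dimension $d\ge3$ with $r$ fixed, pairwise non-parallel links, provided the shortest period grows faster than $n^{1/(2d-2)}$. No arithmetic condition on $n$ is needed. A three-dimensional cubic torus thus requires $1.2247\ldots\sqrt n$ next-neighbour shifts asymptotically, and a five-dimensional one $1.1180\ldots\sqrt n$.

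On the ring, the optimum over all choices of $r$ shift widths is $(\gamma_r+o(1))\sqrt n$, uniformly in $r\ge2$ (Corollary~\ref{RING}). The leading terms of \cite{LSBS} and \cite{LLL} are the cases $r=2$ and $r\to\infty$. We do not improve the error term of \cite{LLL}, and we use its treatment of carries in Lemma~\ref{SLACK}. The new constructions are those of Propositions~\ref{MULTI} and~\ref{RUNS}.

Section~\ref{PROBLEM} fixes the model. In section~\ref{FEW} we derive the lower bound and revisit the regular base. The construction occupies section~\ref{ALGO}. Section~\ref{NETWORKS} applies it to tori and rings, and we close with a summary and open questions.

\section{The Computational Problem}\label{PROBLEM}

Let the processors be labelled by an abelian group $G$ of order $n$; the ring of \cite{LSBS} is $G=\Z_n$. Processor $i$ holds $x_i$ and has to obtain
\begin{equation}
y_i=\sum_{j\ne i}f(x_i,x_j).
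\end{equation}
A shift by the stride $a\in G$ moves each entry of an array from its processor $i$ to processor $i+a$. The hyper-systolic method shifts the input successively by $a_1,\dots,a_k$ and keeps all copies. Put
\begin{equation}
S=\{0,\ a_1,\ a_1+a_2,\ \dots,\ a_1+\dots+a_k\}.
\end{equation}
Processor $i$ then knows $x_{i-s}$ for all $s\in S$. Hence every pair meets on some processor exactly when
\begin{equation}
S-S=G. \label{COVER}
\end{equation}
The partial results are returned by the reverse shifts, so that $2kn$ transfers occur in all.

We call any set with property (\ref{COVER}) a \emph{cover} of $G$. The sequence $(a_1,\dots,a_k)$ is a \emph{base} of length $k$ if its set $S$ is a cover. It \emph{uses the links} $g_1,\dots,g_r\in G$ if each $a_t$ is one of $\pm g_1,\dots,\pm g_r$. Counting $g$ and $-g$ as one link is natural here, since the return phase needs both directions anyway. In graph terms, we seek a shortest walk in the network whose vertices form a cover. The starting point of the walk is immaterial.

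Throughout, $\|\cdot\|$ denotes the maximum norm of a vector or the induced norm of a matrix, and $\lfloor\cdot\rfloor$ acts entrywise. Besides the prime number theorem we use two classical facts.
\begin{itemize}
\item
For each prime $q$ and $v=q^2+q+1$ there is a set of $q+1$ residues modulo $v$ in which every nonzero residue occurs exactly once as a difference \cite{SINGER}. We call it a \emph{Singer set}.
\item
Every lattice of full rank in $\R^d$ has a basis whose Euclidean lengths have product at most $2^{d(d-1)/4}$ times the covolume \cite{REDUCED}. We call such a basis \emph{reduced}.
\end{itemize}

\section{Computation with Few Links}\label{FEW}

We first quantify what is lost by repeating a stride. If $x$ and $y$ are both followed by a step $g$, then the pairs $(x,y)$ and $(x+g,y+g)$ have the same difference. These coincidences turn out to be independent of each other.

\begin{theorem}\label{LOWER}
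Let $r\ge2$. In any abelian group of order $n$, a base that uses $r$ links has length $k\ge\gamma_r\sqrt n-2$.
\end{theorem}

\begin{proof}
The set $S$ is connected in the network. Choose a spanning tree on $S$; it has $m=|S|-1\le k$ edges. Write each tree edge in one fixed way as $\{x,x+g_i\}$. Let $S_i$ be the set of those $x$ that occur with the index $i$, and put $k_i=|S_i|$. Then $\sum_i k_i=m$.

Form a multigraph on $S\times S$ by joining $(x,y)$ to $(x+g_i,y+g_i)$ for all $i$ and all $x,y\in S_i$. It has $\sum_i k_i^2$ edges, and the first coordinate maps each of them to a tree edge. Two distinct edges with the same image have no common vertex. A cycle would therefore be mapped to a closed walk in the tree that never backtracks, which is impossible. So the multigraph is a forest.

The difference $x-y$ is constant on each component of this forest. Counting components gives
\begin{equation}
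n\le(m+1)^2-\sum_{i=1}^r k_i^2. \label{FOREST}
\end{equation}
Since $\sum_i k_i^2\ge m^2/r$, it follows that
\[
n\le\frac{r-1}{r}\,m^2+2m+1\le\frac{r-1}{r}\Big(m+\frac{r}{r-1}\Big)^2\le\frac{(k+2)^2}{\gamma_r^2}.\qedhere
\]
\end{proof}

For $r=2$, inequality (\ref{FOREST}) reads $n\le2(k_1+1)(k_2+1)-1$. Conversely, take $k_1$ strides $1$ followed by $k_2$ strides $k_1+1$. The differences of the partial sums include all integers of absolute value below $(k_1+1)(k_2+1)$, so this is a base of $\Z_n$ whenever the inequality holds. Choosing $k_1$ and $k_2$ as equal as possible, we find that the shortest base of $\Z_n$ with two links has length exactly
\begin{equation}
\Big\lceil 2\sqrt{\lfloor n/2\rfloor+1}\,\Big\rceil-2. \label{TWO}
\end{equation}
Thus the regular base of \cite{LSBS} is asymptotically optimal for two links. Any gain in the constant requires a third.

\section{The $r$-Link Hyper-Systolic Algorithm}\label{ALGO}

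Let $d\ge2$. Fix vectors $u_1,\dots,u_r$ that generate $\Z^d$ and are pairwise linearly independent. For a sublattice $\Lambda\subset\Z^d$ of index $n$, the \emph{lattice network} has the processors $G=\Z^d/\Lambda$ and the links $u_i+\Lambda$. Its \emph{shortest period} is
\[
\lambda=\min\{\|x\|: x\in\Lambda,\ x\ne0\}.
\]
For an ordinary torus, $r=d$, the $u_i$ are the unit vectors, and $\lambda$ is the shortest side. Let $k(\Lambda)$ be the least length of a base using the given links.

\begin{theorem}\label{MAIN}
For every $\eps>0$ there is a constant $C_*$, depending only on $\eps$ and $u_1,\dots,u_r$, such that for every sublattice $\Lambda$ of finite index $n$,
\begin{equation}
\gamma_r\sqrt n-2\ \le\ k(\Lambda)\ \le\ (1+\eps)\gamma_r\sqrt n+C_*\frac{n}{\lambda^{d-1}}. \label{MAINEQ}
\end{equation}
In particular, $k(\Lambda)=(\gamma_r+o(1))\sqrt n$ whenever $\lambda^{d-1}/\sqrt n\to\infty$.
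\end{theorem}

Since $\lambda^d\le n$, the last condition can hold only for $d\ge3$. The lower bound is Theorem~\ref{LOWER}, and the rest of this section proves the upper bound. We assume $\eps\le1$. As $\eps$ is arbitrary, it suffices in each proof to obtain a fixed power of $1+\eps$ in place of $1+\eps$.

\subsection{Motivation}

Call $\{x,x+u_i,\dots,x+(p-1)u_i\}$ a \emph{run} of length $p$ and direction $i$. Suppose a walk consists mostly of long runs, evenly divided among the directions. Pairs from parallel runs are then almost all wasted, and they already account for the whole loss in (\ref{FOREST}). The pairs from non-parallel runs must therefore cover $G$ with almost no overlap.

A small example shows how this can happen. In $\F_p^2\times\Z_7$, place three lines of different directions in the layers $0$, $1$ and $3$. The differences between two non-parallel lines fill a plane exactly once, and $\{0,1,3\}$ is a Singer set modulo $7$. So six layers, with $6p^2$ elements, are covered by $3p=\gamma_3\sqrt{6p^2}$ points.

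The example has three defects. First, one layer is left almost empty, and for fixed $r$ this is a fixed fraction of the group. Second, the group is not the prescribed one, which may well have prime order. Third, the lines are not joined into a walk.

\subsection{The algorithm}

We remove these defects as follows.
\begin{enumerate}
\item
Choose a prime $p$ that is a small fraction of $\lambda$. Form $r$ bundles of runs, one for each direction, such that the differences between any two bundles cover $\Z^d$ modulo $p$.
\item
Replicate all bundles along one fixed digit set. This absorbs the carries, so that any two bundles cover the same region of $\Z^d$, with some slack.
\item
Place copies of the enlarged bundles such that the regions covered by non-parallel pairs fill $\Z^d/\Lambda$ economically.
\item
Traverse nearby parallel runs alternately forwards and backwards. The resulting walk is the base.
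\end{enumerate}
Sections~\ref{SECSLACK} and~\ref{SECMULTI} supply the tools for steps 2 and 3. Section~\ref{SECRUNS} carries out steps 1 to 3, and section~\ref{SECJOIN} step 4.

\subsection{Covers with slack}\label{SECSLACK}

The first three paragraphs of the next proof adapt Li, Li and Luo \cite[Lemmas 2.1--2.3 and Proposition 2.4]{LLL}, who were motivated by work of Davis and of Jia and Shen on sum bases; see \cite{JS}. We need a version for matrices and give the details.

\begin{lemma}\label{SLACK}
For every $\eps>0$ and every integer $\rho\ge1$ there are an integer $K\ge1$, a set $D\subset\Z$ with $|D|\le(1+\eps)\sqrt K$, and a number $\eta>0$ with the following property. Let $d\ge1$, and let $V$ be a real $d\times d$ matrix with $\|V-KI\|\le\eta$. Then for each $x\in\R^d$ there is $h\in\Z^d$ such that
\[
y\in\Z^d,\quad\|y-(x-Vh)\|\le\rho\qquad\Longrightarrow\qquad y\in D^d-D^d .
\]
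\end{lemma}

\begin{proof}
\emph{One digit.} Let $B\subset[0,v)$ represent a Singer set, $v=q^2+q+1$. Each integer $z$ has a unique expression $z=\delta+v\tau(z)$ with $\delta\in B-B$ and $\tau(z)\in\Z$. We have $\tau(z+v)=\tau(z)+1$, and $\tau(j)\in\{0,1\}$ for $0\le j\le v$. Call a digit $j\in[0,v)$ a \emph{jump} if $\tau(j)\ne\tau(j+1)$. There is at least one jump, since $\tau(0)=0$ and $\tau(v)=1$. If the Singer set is translated uniformly at random modulo $v$, then $\tau(j)=1$ with probability $j/v$. The expected number of digits that are not jumps is therefore at least
\[
\sum_{0\le j<(v-1)/2}\Big(1-\frac{2j+1}{v}\Big)=\frac{v^2-1}{4v}\ge\frac v5 .
\]
Fix a translate with $J\le4v/5$ jumps.

\emph{Several digits.} Put $D_1=B+vB+\dots+v^{t-1}B$, and let $\tau^t$ be the $t$-th iterate of $\tau$. Then
\begin{equation}
z-v^t\tau^t(z)\in D_1-D_1\qquad(z\in\Z). \label{DIGITS}
\end{equation}
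Write $z=uv+j$ with $0\le j<v$. If $j$ is a jump, then $\{\tau(z),\tau(z+1)\}=\{u,u+1\}$; otherwise $\tau(z)=\tau(z+1)$. By induction, $\tau^t(z)\ne\tau^t(z+1)$ holds exactly when all $t$ base-$v$ digits of $z\bmod v^t$ are jumps. Let $E$ be the set of integers $u\in[0,v^t)$ for which $\tau^t$ is not constant on $\{u-1,u,u+1,u+2\}$. Then $1\le|E|\le3J^t$.

\emph{The exceptional residues.} Put $R=\rho+2$. Take a second Singer set $B_0\subset[0,v_0)$ with $v_0>R$, and set $K=v_0v^t$ and $\ell=\lceil\sqrt{|E|v_0}\,\rceil$. Let $D$ be the union of $B_0+v_0D_1$ and the two sets
\[
X=\{v_0u-R+\ell j:\ u\in E,\ 0\le j\le(v_0+2R)/\ell\},\quad
Y=\{0,-1,\dots,1-\ell\}.
\]
As $v_0\to\infty$, we have $|X|+|Y|\le(2+o(1))\sqrt{|E|v_0}$, and so
\[
|D|/\sqrt K\le(1+1/q)^t+2\sqrt{3(4/5)^t}+o(1).
\]
Choosing first $t$, then $q$, then $v_0$ large makes this at most $1+\eps$.

We claim that every residue class modulo $K$ contains an integer $w$ with
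\begin{equation}
\{w-R,\dots,w+R\}\subset D-D. \label{ROBUST}
\end{equation}
Let $0\le z<K$ and $u=\lfloor z/v_0\rfloor$. If $u\in E$, then $w=z$ works, because $X-Y$ contains all integers from $v_0u-R$ to $v_0(u+1)+R$. Suppose $u\notin E$. Each integer $z'$ with $|z'-z|\le R$ can be written as $\delta_0+v_0u'$ with $\delta_0\in B_0-B_0$ and $u-1\le u'\le u+2$. Since $\tau^t(u')=\tau^t(u)$, relation (\ref{DIGITS}) gives
\[
z'-K\tau^t(u)=\delta_0+v_0\big(u'-v^t\tau^t(u')\big)\in D-D .
\]
So $w=z-K\tau^t(u)$ works.

\emph{Perturbation.} Put $\eta=1/(K+2+\max(D-D))$. Then $V$ is invertible. After subtracting a vector of $V\Z^d$ we may assume $x\in V[0,1)^d$, so that $\|x\|\le K+1$. Choose $h\in\Z^d$ such that every coordinate of $w=\lfloor x\rfloor-Kh$ satisfies (\ref{ROBUST}). Then $\|h\|\le1/\eta$, and
\[
\|x-Vh-w\|\le\|x-\lfloor x\rfloor\|+\eta\|h\|\le2 .
\]
An integer vector within $\rho$ of $x-Vh$ is thus within $R$ of $w$, and lies in $D^d-D^d$.
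\end{proof}

The leading term for cyclic groups, which we shall need, follows at once.

\begin{lemma}[Li, Li and Luo \cite{LLL}]\label{CYCLIC}
As $N\to\infty$, the group $\Z_N$ has a cover of size $(1+o(1))\sqrt N$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{SLACK} with $\rho=d=1$. By the prime number theorem there is a Singer set $B\subset[0,v)$ with $v\sim N/K$. For large $N$ we may therefore take $V=N/v$. Given $z\in\Z$, choose $h$ for $x=z/v$ and write $z-Nh=\delta+vy$ with $\delta\in B-B$. Then $|y-(x-Vh)|<1$, so $y\in D-D$. Hence $B+vD$ is a cover, of size at most $(1+\eps+o(1))\sqrt N$.
\end{proof}

\subsection{Multipartite covers}\label{SECMULTI}

An \emph{$r$-partite cover} of an abelian group $H$ is a family of subsets $C_1,\dots,C_r$ with
\[
H=\bigcup_{i\ne j}(C_i-C_j).
\]
Its \emph{size} is $\sum_i|C_i|$, and counting pairs shows that the size is at least $\gamma_r\sqrt{|H|}$. This is the covering analogue of the external difference families of \cite{OKSS}. We must approach the counting bound while $r$ stays fixed. Splitting a Singer set into $r$ equal parts does not achieve this, because a fraction of about $1/r$ of the group then occurs only within the parts.

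Our tool is interpolation. Let $P$ be the space of polynomials of degree at most $2s$ over a finite field $\F$. For a function $\phi$ from an $(s+1)$-element subset of $\F$ to $\F$, let $[\phi]$ be the set of polynomials in $P$ that extend $\phi$. It has $|\F|^s$ elements.

\begin{lemma}\label{INTERPOL}
If the domains of $\phi$ and $\phi'$ have exactly one common point $x$, then $[\phi]-[\phi']$ contains every $f\in P$ with $f(x)=\phi(x)-\phi'(x)$.
\end{lemma}

\begin{proof}
Prescribe the values $\phi$ on the first domain and $f+\phi'$ on the second. These agree at $x$ and involve $2s+1$ points, so some $f_1\in P$ takes them. Then $f_1\in[\phi]$ and $f_1-f\in[\phi']$.
\end{proof}

Below, a Singer set selects two indices $a<b$. One polynomial value then selects a colour $i$ for $a$. A second value, read at a point that depends on $i$, selects one of the \emph{other} colours for $b$. Letting one party decide which entry of the other's table is visible is an idea familiar from private simultaneous messages \cite{FKN}. Attaching subspaces to the points of a small configuration, with separate coordinates for different pairs, also occurs in \cite[Section 3]{LLL}.

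\begin{proposition}\label{MULTI}
Let $r\ge2$, $d\ge1$ and $\eps>0$. There is an integer $Q\ge1$ such that, for every nonsingular $d\times d$ matrix $A$ with entries in $Q\Z$, the group $\Z^d/A\Z^d$ has an $r$-partite cover of size at most $(1+\eps)\gamma_r\sqrt{|\det A|}$.
\end{proposition}

\begin{proof}
\emph{A cover of one group.} Fix a Singer set $\{\xi_1,\dots,\xi_M\}\subset\Z_v$, where $v=M^2-M+1$, with $M$ so large that
\begin{equation}
(M\gamma_r+8)/\sqrt v<(1+\eps)\gamma_r . \label{CHOICEM}
\end{equation}
Put $s=rM$. For a large integer $\mu$, let $p_1$ and $p_2$ be the largest primes not exceeding $r\mu$ and $(r-1)\mu$, respectively. Let $P_1$ and $P_2$ be the spaces of polynomials of degree at most $2s$ over $\F_{p_1}$ and $\F_{p_2}$, and set
\[
H=P_1\times P_2\times\Z_v,\qquad |H|=v(p_1p_2)^{2s+1}.
\]

Let $\Omega$ be a set with $\mu$ elements of each of the colours $1,\dots,r$. Choose a surjection $\alpha:\Omega\to\F_{p_1}$. For each colour $l$, choose a map $\beta_l:\Omega\to\F_{p_2}$ that is already surjective on the elements of colour different from $l$. Choose distinct points $x_{ab}\in\F_{p_1}$ and distinct points $y_{abl}\in\F_{p_2}$, for $1\le a<b\le M$ and $1\le l\le r$. For an index $a$ and an element $\omega\in\Omega$ of colour $i$, define
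\begin{align*}
\phi_{a\omega}(x_{ab})&=\alpha(\omega)\quad(b>a),&
\phi_{a\omega}(x_{ba})&=0\quad(b<a),\\
\psi_{a\omega}(y_{abi})&=0\quad(b>a),&
\psi_{a\omega}(y_{bal})&=-\beta_l(\omega)\quad(b<a,\ 1\le l\le r).
\end{align*}
Each domain has at most $s$ points. Enlarge it to exactly $s+1$ points, using the value $0$ at further field elements reserved for the index $a$. For large $\mu$ the fields have room for all these points. Let $C_i$ be the union of the sets
\[
[\phi_{a\omega}]\times[\psi_{a\omega}]\times\{\xi_a\}
\]
over all $a$ and all $\omega$ of colour $i$. The family has size at most $Mr\mu(p_1p_2)^s$.

We show that it covers every $(f_1,f_2,\xi)\in H$ with $\xi\ne0$. The covered set is symmetric under negation, so we may assume $\xi=\xi_a-\xi_b$ with $a<b$. Choose $\omega$ with $\alpha(\omega)=f_1(x_{ab})$, and let $i$ be its colour. Then choose $\omega'$ of a colour $j\ne i$ with $\beta_i(\omega')=f_2(y_{abi})$. The domains of $\phi_{a\omega}$ and $\phi_{b\omega'}$ meet exactly in $x_{ab}$. Those of $\psi_{a\omega}$ and $\psi_{b\omega'}$ meet exactly in $y_{abi}$. Lemma~\ref{INTERPOL} gives
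\[
f_1\in[\phi_{a\omega}]-[\phi_{b\omega'}],\qquad f_2\in[\psi_{a\omega}]-[\psi_{b\omega'}].
\]
Hence $(f_1,f_2,\xi)\in C_i-C_j$.

It remains to cover the layer $\xi=0$. A prime field $\F_p$ is a difference $X_0-Y_0$ of two sets of size at most $\lceil\sqrt p\,\rceil\le2\sqrt p$. So $\F_p^{2s+1}$ is the difference of $\F_p^s\times\{0\}^s\times X_0$ and $\{0\}^s\times\F_p^s\times Y_0$. Taking products, we write the layer as $X-Y$ with $|X|,|Y|\le4\sqrt{|H|/v}$. Add $X$ to $C_1$ and $Y$ to $C_2$. The result is an $r$-partite cover of $H$ whose size, divided by $\sqrt{|H|}$, is at most
\[
\frac{Mr\mu}{\sqrt{vp_1p_2}}+\frac8{\sqrt v}\ \longrightarrow\ \frac{M\gamma_r+8}{\sqrt v}\qquad(\mu\to\infty).
\]
By (\ref{CHOICEM}), the size is at most $(1+\eps)\gamma_r\sqrt{|H|}$ for all large $\mu$.

\emph{Passage to a cyclic group.} Write $H=\Z^\nu/\Theta\Z^\nu$, where $\nu=4s+3$ and
\[
\Theta=\operatorname{diag}(p_1,\dots,p_1,p_2,\dots,p_2,v).
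\]
The dimension $\nu$ does not depend on $\mu$. Take $K,D,\eta$ from Lemma~\ref{SLACK} with $\rho=1$ and $|D|^\nu\le(1+\eps)K^{\nu/2}$. Then fix a large $\mu$ with $1/p_2\le\eta$. Represent the sets $C_i$ by integer vectors in $\Theta[0,1)^\nu$.

Let $W$ be $K\Theta$ with ones added directly above the diagonal. Modulo the columns of $W$, every unit vector is a multiple of the last one. So $\Z^\nu/W\Z^\nu$ is cyclic, of order $m=K^\nu|H|$. No one was added in the last row, and hence $V=\Theta^{-1}W$ satisfies $\|V-KI\|\le1/p_2\le\eta$.

Given $z\in\Z^\nu$, choose $h$ by Lemma~\ref{SLACK} for $x=\Theta^{-1}z$. Write
\[
z-Wh=c-c'+\Theta y,\qquad c\in C_i,\quad c'\in C_j,\quad i\ne j,\quad y\in\Z^\nu .
\]
Then $\|y-(x-Vh)\|=\|\Theta^{-1}(c-c')\|<1$, so $y\in D^\nu-D^\nu$. The sets $C_i+\Theta D^\nu$ therefore yield an $r$-partite cover of $\Z_m$ of size at most $(1+\eps)^2\gamma_r\sqrt m$.

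\emph{Passage to $\Z^d/A\Z^d$.} Put $Q=mL$ with a large integer $L$, and $\Gamma=m\Z\times\Z^{d-1}$. Then $\Z^d/\Gamma\cong\Z_m$ and $A\Z^d\subset L\Gamma$. By the Smith normal form, $\Gamma/A\Z^d$ is a product of $d$ cyclic groups whose orders are multiples of $L$. Apply Lemma~\ref{CYCLIC} to each factor. If $L$ is large in terms of $d$ and $\eps$, the product is a cover $F$ of $\Gamma/A\Z^d$ with
\[
|F|\le(1+\eps)\sqrt{|\det A|/m}.
\]
Lift the $r$-partite cover of $\Z_m$ arbitrarily to $\Z^d/A\Z^d$, and replace each part by its sumset with $F$. This gives an $r$-partite cover of size at most $(1+\eps)^3\gamma_r\sqrt{|\det A|}$.
\end{proof}

\subsection{Covers made of runs}\label{SECRUNS}

We now turn the colours into directions.

\begin{proposition}\label{RUNS}
For every $\eps>0$ there are $\sigma>0$ and $\lambda_0$, depending only on $\eps$ and $u_1,\dots,u_r$, with the following property. If $\lambda\ge\lambda_0$, then for some integer $p\in[\sigma\lambda,\lambda]$ the group $\Z^d/\Lambda$ has a cover that is a union of at most $(1+\eps)\gamma_r\sqrt n/p$ runs of length $p$.
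\end{proposition}

\begin{proof}
Put $\rho=2\max_i\|u_i\|+2$. Take $K,D,\eta$ from Lemma~\ref{SLACK} with $|D|^d\le(1+\eps)K^{d/2}$, and take $Q$ from Proposition~\ref{MULTI}. Let $p$ be a prime in $[\sigma\lambda,2\sigma\lambda]$. Here $\sigma\le1/2$ will be chosen small, and afterwards $\lambda_0$ large.

\emph{Fitting the lattice.} Let the columns of $U$ be a reduced basis of $\Lambda$. Each has Euclidean length at least $\lambda$. Cramer's rule and Hadamard's inequality give $\|U^{-1}\|\le c_d/\lambda$ with $c_d=d\,2^{d(d-1)/4}$. Put
\[
A=Q\Big\lfloor\frac{U}{pKQ}\Big\rfloor,\qquad \Xi=(U-pKA)U^{-1}.
\]
Then $pKA=(I-\Xi)U$ and $\|\Xi\|\le2dc_dKQ\sigma$. For small $\sigma$, chosen independently of $\Lambda$, the matrix $A$ is nonsingular, and $V=K(I-\Xi)^{-1}$ satisfies
\begin{equation}
pVA=U,\qquad\|V-KI\|\le\eta,\qquad|\det A|\le(1+\eps)^2\frac{n}{(pK)^d}. \label{FIT}
\end{equation}
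Let $C_1,\dots,C_r\subset\Z^d$ represent the cover of $\Z^d/A\Z^d$ given by Proposition~\ref{MULTI}.

\emph{The bundles.} Fix, in terms of the $u_i$ alone, an integer $2\times d$ matrix $\pi$ with $\det(\pi u_i,\pi u_j)\ne0$ for all $i\ne j$. It exists because each determinant is a nonzero polynomial in the entries of $\pi$. For large $\lambda_0$, the prime $p$ divides none of these determinants. The kernel of $\pi$ in $\F_p^d$ then has dimension $d-2$ and is complementary to the span of $u_i$ and $u_j$, for all $i\ne j$.

By Lemma~\ref{CYCLIC}, and again for large $\lambda_0$, this kernel has a cover represented by a set $F\subset[0,p)^d$ with $|F|\le(1+\eps)p^{(d-2)/2}$. For $d=2$ we take $F=\{0\}$. Consequently, for \emph{any} prescribed $i\ne j$, each $z'\in\Z^d$ can be written as
\begin{equation}
z'=tu_i-t'u_j+f-f'+py, \label{BUNDLE}
\end{equation}
with integers $0\le t,t'<p$, with $f,f'\in F$, and with $y\in\Z^d$. In such an expression $\|y-z'/p\|\le\rho-1$.

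\emph{The cover.} For each $i$, take the runs of length $p$ and direction $i$ that start at the points
\[
f+pw+\lfloor pVc\rfloor,\qquad f\in F,\quad w\in D^d,\quad c\in C_i .
\]
By (\ref{FIT}), their total number is at most
\[
|F|\,|D|^d\sum_i|C_i|\le(1+\eps)^4\,p^{(d-2)/2}K^{d/2}\,\frac{\gamma_r\sqrt n}{(pK)^{d/2}}=(1+\eps)^4\,\frac{\gamma_r\sqrt n}{p}.
\]

Let $z\in\Z^d$. Choose $h$ by Lemma~\ref{SLACK} for $x=z/p$. This choice is made before any directions are known, which is the purpose of the slack. Next write $h=c-c'+Ah'$ with $c\in C_i$, $c'\in C_j$, $i\ne j$ and $h'\in\Z^d$. Since $pVA=U$, the integer vector
\[
z'=z-Uh'-\lfloor pVc\rfloor+\lfloor pVc'\rfloor
\]
satisfies $\|z'-(z-pVh)\|<1$. Expand $z'$ by (\ref{BUNDLE}) with this pair $i,j$. Then $\|y-(x-Vh)\|\le\rho$, so $y=w-w'$ with $w,w'\in D^d$. Modulo $\Lambda$ we obtain
\[
z\equiv\big(f+pw+\lfloor pVc\rfloor+tu_i\big)-\big(f'+pw'+\lfloor pVc'\rfloor+t'u_j\big),
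\]
a difference of two points on the chosen runs.
\end{proof}

\subsection{Joining the runs}\label{SECJOIN}

\begin{proof}[Proof of the upper bound in Theorem~\ref{MAIN}]
Take $\sigma$ and $\lambda_0$ from Proposition~\ref{RUNS}. A walk around a spanning tree of the whole network shows that $k(\Lambda)\le2n$. This settles the case $\lambda<\lambda_0$ if $C_*\ge2\lambda_0^{d-1}$. Otherwise take the cover of Proposition~\ref{RUNS} and put $\ell=\eps p$. Distances will be measured in the network.

Choose a maximal set of processors at mutual distances greater than $\ell$, and call them \emph{stations}. Let $Z$ be their number. Since the $u_i$ generate $\Z^d$, there is a constant $\kappa\ge1$ such that each $x\in\Z^d$ is a sum of at most $\kappa\|x\|$ vectors $\pm u_i$. The cube $[0,\ell/(2\kappa)]^d$ has side less than $\lambda$, so its integer points are distinct modulo $\Lambda$. Every ball of radius $\ell/2$ therefore contains at least $(\ell/(2\kappa))^d$ processors. The balls of this radius around the stations are disjoint, whence
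\[
Z\le n\,(2\kappa/\ell)^d .
\]

By maximality, every processor is within distance $\ell$ of a station. Joining stations at distance at most $2\ell+1$ thus gives a connected graph. Going around a spanning tree of that graph, we visit all stations in at most $(4\ell+2)Z$ steps.

Assign each run to a station $o$ within distance $\ell$ of its first point. If the run has direction $i$, its last point is within distance $\ell$ of $o_i=o+(p-1)u_i$. The run can therefore be traversed on a trip of at most $p+2\ell$ steps from $o$ to $o_i$, and equally on such a trip from $o_i$ to $o$. On first reaching $o$, and for each $i$ in turn, use the assigned runs of direction $i$ alternately as outward and return trips. If their number is odd, add one direct return of fewer than $p$ steps.

The resulting walk contains the cover, and its length is at most
\[
(p+2\ell)\,\frac{(1+\eps)\gamma_r\sqrt n}{p}+(rp+4\ell+2)Z
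\le(1+\eps)^3\gamma_r\sqrt n+(r+6)\Big(\frac{2\kappa}{\eps}\Big)^d\frac{n}{p^{d-1}} .
\]
Since $p\ge\sigma\lambda$, the theorem follows.
\end{proof}

\section{Results for Particular Networks}\label{NETWORKS}

\subsection{Tori}

The implementation on three-dimensional machines in \cite{APE} emulates a ring, at up to three hardware steps per ring shift. Theorem~\ref{MAIN} applies to the torus directly.

\begin{corollary}\label{TORUS}
Fix $r\ge3$. On $r$-dimensional tori with $n$ processors and shortest side $\lambda$, where $\lambda/n^{1/(2r-2)}\to\infty$, the shortest base of next-neighbour shifts has length $(\gamma_r+o(1))\sqrt n$.
\end{corollary}

The exponent cannot be lowered. Every group element is, up to sign, a sum of consecutive strides, so $k$ is at least the diameter of the network. A torus with $r-1$ sides $\lambda$ and one longer side has diameter at least $\lfloor n/(2\lambda^{r-1})\rfloor$. Hence $k/\sqrt n\to\infty$ on such tori if $\lambda=o(n^{1/(2r-2)})$. The example also shows that the last term of (\ref{MAINEQ}) is needed.

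Table~\ref{CONSTANTS} lists the constants for some networks with equal sides. Its last column compares them with the constant $\sqrt2$ of the regular base.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
network & $r$ & $\gamma_r$ & $\gamma_r/\sqrt2$\\
\hline
3-dimensional torus & 3 & 1.225 & 0.866\\
4-dimensional torus & 4 & 1.155 & 0.816\\
5-dimensional torus & 5 & 1.118 & 0.791\\
6-dimensional torus & 6 & 1.095 & 0.775\\
3-dimensional torus, 26 neighbours & 13 & 1.041 & 0.736\\
\hline
\end{tabular}
\end{center}
\caption{Limiting value of $k/\sqrt n$ for the shortest base.\label{CONSTANTS}}
\end{table}

\subsection{Rings}

Let $k_r(n)$ be the least length of a base of $\Z_n$ with at most $r$ freely chosen links.

\begin{corollary}\label{RING}
As $n\to\infty$, we have $k_r(n)=(\gamma_r+o(1))\sqrt n$, uniformly in $r\ge2$. For fixed $r\ge3$ this is achieved with the links $1,m,\dots,m^{r-1}$, where $m$ is the largest power of two not exceeding $n^{1/r}$.
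\end{corollary}

\begin{proof}
The case $r=2$ is (\ref{TWO}). For any integers $m,d\ge2$ with $m^d\le n$, let $\Lambda$ be the kernel of the surjection
\begin{equation}
\Z^d\to\Z_n,\qquad x\mapsto x_1+mx_2+\dots+m^{d-1}x_d . \label{HELIX}
\end{equation}
If $0<\|x\|<m$, the sum on the right is a nonzero integer of absolute value below $m^d$. Hence $\lambda\ge m$. For $d=r\ge3$ and the stated $m$ we have $m^{r-1}/\sqrt n\to\infty$, and Theorem~\ref{MAIN} applies. Uniformity follows from Theorem~\ref{LOWER}, because $k_r(n)$ does not increase with $r$ and $\gamma_r$ decreases to $1$.
\end{proof}

Thus the shift widths that are powers of two, which were preferred in \cite{LSBS} for hardware reasons, lose nothing asymptotically when $r\ge3$. For $r\ge6$ the wrap-around of the ring is essential. By Leech's bound \cite{LEECH}, a set of integers whose differences include $1,\dots,\lfloor n/2\rfloor$ has more than $1.10\sqrt n$ elements for large $n$, whereas $\gamma_6<1.096$.

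\subsection{One-way strides}

One may also count $g$ and $-g$ as different strides. Let $k_r^+(n)$ be the least length of a base of $\Z_n$ in which the $a_t$ take at most $r$ values. In this count our bounds differ by one stride.

\begin{corollary}\label{ONEWAY}
For fixed $r\ge2$ and $n\to\infty$,
\[
k_r^+(n)\ge\gamma_r\sqrt n-2\qquad\text{and}\qquad k_{r+1}^+(n)\le(\gamma_r+o(1))\sqrt n .
\]
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{LOWER}. For the second, use (\ref{HELIX}) with $d=2$ and $m=\lfloor\sqrt n\rfloor$, so that $\lambda\ge m$. Take the $r$ vectors $(0,1),(1,0),(1,1),\dots,(1,r-2)$. Their images include the strides $m$ and $1$. Proposition~\ref{RUNS} gives a cover by $O_\eps(1)$ runs of total length at most $(1+\eps)\gamma_r\sqrt n$. We traverse all runs forwards. To join them it suffices to find one more stride $g$ such that every residue is a sum of $O(n^{1/3})$ terms from $\{1,m,g\}$.

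Put $T=\lceil m^{1/3}\rceil$, $a=\lfloor m/T\rfloor$, $b=\lfloor m/T^2\rfloor$ and $g=a+bm$. The number
\[
(Tb+1)m=Tg+(m-Ta)
\]
is a sum of at most $2T$ such terms. Represent a given residue by $z\in[n,2n)$. Write $z\bmod m=ja+x$ with $0\le x<a$ and $0\le j=O(T)$. Then $z-jg-x$ is a multiple of $m$. It is nonnegative for large $n$, because $jg+x=O(T^5)=o(n)$. Hence
\[
z=jg+x+j'(Tb+1)m+x'm,\qquad 0\le x'\le Tb,\quad 0\le j'=O(T).
\]
This uses $O(T^2)=O(n^{1/3})$ terms.
\end{proof}

\subsection{Coarse grained limit}

If each of the $n$ processors holds a block of $N/n$ data elements, the same bases apply with blocks in place of elements. Under the hypotheses of Corollary~\ref{TORUS} or~\ref{RING}, the number of transferred elements is $(2\gamma_r+o(1))N\sqrt n$. The number of evaluations of $f$ is unchanged, since each pair of blocks can be assigned in advance to one processor at which it meets.

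\section{Discussion}

\paragraph{Summary}
We have found the asymptotic trade-off between the two quantities that a hyper-systolic base should keep small. With $r$ two-way links, at least $\sqrt{rn/(r-1)}-2$ shifts are necessary. This number suffices up to a factor $1+o(1)$ on rings with suitable links. It also suffices on lattice networks of fixed dimension $d\ge3$ with fixed non-parallel links, provided the shortest period grows faster than $n^{1/(2d-2)}$. The central step is a nearly perfect covering of a group by the differences between a fixed number of sets.

\paragraph{Conclusions}
The lower bound holds for every $n$, but it concerns the hyper-systolic scheme only; algorithms based on other communication patterns are not addressed. The construction needs extremely large $n$ before it approaches its limit, so it identifies the optimum without supplying bases for machines of present size. Three questions remain open here: the rate of convergence, the exact constant for $r\ge3$ one-way strides, and the constants for prescribed two-dimensional networks, where the cost of joining the runs is no longer negligible.

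\end{document}
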